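# Same Data, Different Features: Non-Uniqueness of Minimum-Norm Multi-Task Learning with Shared ReLU Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay does not always single out one ReLU network among those that fit a dataset. Nakhleh, Shenouda and Nowak proved that for univariate inputs, sharing the hidden layer among two or more tasks makes the solution almost surely unique. The multivariate case has remained open. We settle it using convex duality and a rotation of the shared representation that the local heads absorb. For $n\ge d+1$ inputs in $\mathbb R^d$ and at least two tasks, almost sure uniqueness holds *if and only if* $d=1$ or $n\le d+2$. In all other cases, an open set of datasets has a continuum of solutions. Adding tasks does not help: on an open set of inputs, the probability of uniqueness decays exponentially in the number of independent Gaussian tasks. We also show that the shared weights and the heads are each almost surely unique up to an orthogonal mixing of the neurons.

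## 1 Introduction

A standard way to serve workers with different tasks is to let them share a representation and keep their own linear heads (Collins et al. 2021). The `DePRL` algorithm of Xiong et al. (2024) does this for non-linear representations without a server. Each worker fits its head locally, and only the representation is averaged over the network. Their analysis shows that the workers come to agree on a representation. It does not ask whether the data determine that representation. If they do not, two perfectly optimized runs can predict differently on new inputs.

The basic model for this question is a shallow ReLU network that interpolates the data with least weight decay. With one task, the solution is often not unique even on the real line (Savarese et al. 2019; Hanin 2021). Nakhleh, Shenouda, and Nowak (2024) found that a second task changes this: almost every univariate dataset then has exactly one solution. For multivariate inputs they gave evidence of similar behavior, showing that with many tasks the problem is approximately a kernel method over the optimal neurons. Their uniqueness theorem, however, is univariate, which leaves the following question open:

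*Is the minimum-norm multi-task ReLU interpolant almost surely unique for multivariate inputs? If two tasks do not suffice, do many?*

We answer both parts in the negative. Our tools are convex duality and a rotation symmetry, in a model that, like that of `DePRL`, has a shared representation and local heads. We first let each worker solve for its own head, which leaves a problem about the representation alone. We then look for changes of the representation that every worker can undo inside its head. Rotating two neurons with compatible activation patterns is such a change. The main work is to prove that optimal networks must contain such a pair, even after all inputs and labels are perturbed. Our contributions are as follows.

- **Exact Threshold.** With at least two tasks, almost sure uniqueness holds exactly when $d=1$ or $n\le d+2$ (Theorem 1). Five points in the plane already break it.
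- **Many Tasks.** On an open set of inputs, independent Gaussian tasks give a unique solution with probability exponentially small in their number (Theorem 2).
- **Typical Inputs.** For $n$ inputs drawn from any density in dimension $d\ge2$ and at least $n$ tasks, an open set of labels has several solutions, except with probability $e^{-cn}$ (Theorem 3).
- **What Is Unique.** For almost every dataset, all optimal networks have the same Gram matrix of input weights and the same Gram matrix of heads (Theorem 4).

## 2 System Model and Problem Formulation

**Notation.** There are $N$ workers, one per task, and $n$ common inputs $X=(x_i)$ in $\mathbb R^d$. The label matrix $Y\in\mathbb R^{n\times N}$ has rows $y_i$, and column $t$ belongs to worker $t$. The inputs are always distinct and affinely span $\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $J=\mathbf 1\mathbf 1^\top$. "Almost every" refers to Lebesgue measure.

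**Shared ReLU Representation.** Let $\sigma(z)=\max(z,0)$. The workers share $\phi(x)=\sigma(W^\top x+b)$, of any finite width. The head $\theta_t$ of worker $t$ is row $t$ of a matrix $V$. The problem of Nakhleh et al. (2024) is

$$\min\ \tfrac12\|W\|_F^2+\tfrac12\sum_{t=1}^N\|\theta_t\|^2\quad\text{s.t.}\quad f(x_i)=y_i\ \ \forall i,\qquad f(x)=V\phi(x)+Ax+c. \tag{1}$$

The biases and the affine term are not penalized. Since $\sigma(z)=(z+|z|)/2$, replacing $\sigma$ by $|\cdot|$ halves the optimal value and preserves the optimal functions. We make this replacement throughout.

At an optimum, the $k$-th columns of $W$ and $V$ have a common norm $\sqrt{\mu_k}$. Dropping zero columns and rescaling gives

$$\operatorname{val}(X,Y)=\min\sum_k\|v_k\|\quad\text{s.t.}\quad \sum_k v_k\,|w_k\cdot x_i+b_k|+Ax_i+c=y_i,\quad\|w_k\|=1, \tag{2}$$

with $\mu_k=\|v_k\|$. A *neuron* is a pair $\omega=(w,b)$ with $\|w\|=1$. We regard $\pm\omega$ as two orientations of the same neuron. Its pre-activations are $z_i(\omega)=w\cdot x_i+b$, and its *sign vector* is $(\operatorname{sgn}z_i(\omega))_i\in\{-1,0,1\}^n$. The representation of a network is recorded by the measure $\mu=\sum_k\mu_k\delta_{\omega_k}$.

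**Uniqueness.** A *solution* is the function computed by an optimal network, so permuting or splitting neurons does not produce a new one. A dataset is *ambiguous* if two solutions differ inside the convex hull of the inputs. Solutions form a convex set, so an ambiguous dataset has a continuum of them.

## 3 Separating the Heads from the Representation

**Local Head Update.** Once $\mu$ is fixed, (1) splits into one least-norm problem per worker. Worker $t$ obtains $\theta_{t,k}=\sqrt{\mu_k}\sum_i\Lambda_{it}|z_i(\omega_k)|$, where $(\Lambda_{it})_i$ is its own vector of Lagrange multipliers.

Let $\lambda_i$ be the rows of $\Lambda\in\mathbb R^{n\times N}$. Let $\pi$ be the orthogonal projection of $\mathbb R^n$ onto the affine dependencies $\{\gamma:\sum_i\gamma_i=0,\ \sum_i\gamma_ix_i=0\}$. For $\Lambda=\pi\Lambda$, define

$$a(\omega)=\pi\big(|z_i(\omega)|\big)_i,\qquad F_\Lambda(\omega)=\Lambda^\top a(\omega)=\sum_i\lambda_i|z_i(\omega)|.$$

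**Aggregation.** The workers interact only through $\|F_\Lambda(\omega)\|^2$, a sum of one local term per worker. Call $\Lambda$ *feasible* if $\Lambda=\pi\Lambda$ and $\|F_\Lambda(\omega)\|\le1$ for every neuron. Neurons attaining equality are *active*. Call a finite measure $\mu\ge0$ *optimal* if, for some feasible $\Lambda$, it is supported on active neurons and

$$\pi Y=\int a(\omega)F_\Lambda(\omega)^\top d\mu(\omega). \tag{3}$$

**Lemma 1.**

(a) *The minimum in (2) is attained and equals the maximum of $\langle\Lambda,Y\rangle$ over feasible $\Lambda$. We call a maximizer a* certificate.

(b) *If $\mu$ is optimal, the matrix in (3) is a certificate, and all certificates have the same $F_\Lambda$ on $\operatorname{supp}\mu$. Optimal networks correspond exactly to finitely supported optimal measures, through $v_k=\mu_kF_\Lambda(\omega_k)$.*

(c) *Let $(X^r,Y^r)\to(X,Y)$, with certificates $\Lambda^r$ and optimal measures $\mu^r$. Both sequences are relatively compact, the measures in the weak topology. Their limit points are certificates and optimal measures for $(X,Y)$.*

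**Representation Update.** We now mix some shared neurons by an orthogonal matrix $R$. Each worker responds locally, replacing $\theta_t$ by $\theta_tR$.

**Lemma 2.** *Consider an optimal network.*

(a) *In the scaling of (1), let the columns of $U$ hold the weights and biases of some of its neurons, and let the columns of $V_0$ hold their outer weights. Zero columns may be appended to both. Suppose $R$ is orthogonal, and some $\tau\in\{\pm1\}^n$ satisfies $\tau_iz_i(u)\ge0$ for all $i$ and all columns $u$ of $U$ and $UR$. Then replacing $(U,V_0)$ by $(UR,V_0R)$ gives an optimal network.*

(b) *Suppose two distinct neurons are* nested, *meaning that their sign vectors satisfy $s_i'\in\{0,s_i\}$ for all $i$. Then the dataset is ambiguous.*

**Remark 1.** Lemma 1 is standard convex duality (see Bach 2017), and eliminating the heads goes back at least to Argyriou, Evgeniou, and Pontil (2008). The rotation is the familiar symmetry of nuclear-norm factorizations (Srebro, Rennie, and Jaakkola 2004). Sahiner et al. (2021) showed that vector-output ReLU networks carry one constrained nuclear norm per activation pattern. Our contribution is to show that this symmetry acts non-trivially on open sets of data.

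## 4 Uniqueness Analysis

### 4.1 Star Configurations

Let $2\le m\le d$, and let $x_1,\dots,x_m$ be linearly independent with span $E$ and Gram matrix $G$. The *star* consists of $x_0=0$ and the points $x_j$ and $x_{-j}=-x_j$. Our constructions use stars with the following property. The main theorems do not assume it.

**Assumption 1 (Laplacian Star).** *The matrix $H=G^{-1}$ has negative off-diagonal entries and positive row sums.*

For example, $G=\frac12I+J$ gives $H=2I-\frac4{2m+1}J$, which satisfies Assumption 1. For a neuron write $z=(w\cdot x_j)_{j=1}^m$, and set

$$\mathcal C=\{(w,0):\ w\in E,\ \|w\|=1,\ z\ge0\}.$$

The *completed star* also contains the $d-m$ auxiliary inputs $x_1+\dots+x_m+e_l$, where $(e_l)$ is a basis of $E^\perp$. It has $d+m+1$ inputs. Its second differences $\frac12(y_j+y_{-j})-y_0$ form the rows of a matrix $D\in\mathbb R^{m\times N}$.

**Proposition 1.** *Consider a completed star satisfying Assumption 1.*

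(a) *If $N=1$, the solution is unique for every label vector.*

(b) *Suppose $D$ has rank $m$, and let $M$ be the positive definite solution of $MHM=DD^\top$. If $M=BB^\top$ for some entrywise non-negative $B$, then the optimal measures are exactly the measures on $\mathcal C$ with $\int zz^\top d\mu=M$. The outer weights are $v_k=\mu_kD^\top M^{-1}z_k$, where $z_k$ is the vector $z$ of neuron $k$.*

On a star, the univariate picture is therefore reversed. One task determines the function, while many tasks may determine only a second moment of the representation.

### 4.2 Main Results

**Theorem 1.** *Let $N\ge2$ and $n\ge d+1$. If $d=1$ or $n\le d+2$, almost every dataset has a unique solution. If $d\ge2$ and $n\ge d+3$, the ambiguous datasets contain a non-empty open set.*

The case $d=1$ is the theorem of Nakhleh et al. (2024), who also identify the solution as the connect-the-dots interpolant. We prove the remaining cases. The next result shows that adding tasks can make ambiguity overwhelmingly likely.

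**Theorem 2.** *Let $d\ge2$ and $n\ge d+3$. There are a positive definite $\Sigma$, a non-empty open set $\mathcal X$ of input configurations, and constants $c,C>0$ with the following property. If $X\in\mathcal X$ and the $N$ columns of $Y$ are independent $\mathcal N(0,\Sigma)$ vectors, then*

$$\Pr[(X,Y)\text{ is ambiguous}]\ge1-Ce^{-cN}.$$

*When $n\le2d+1$, one can take $\Sigma=I$.*

The failure is also not confined to specially chosen inputs.

**Theorem 3.** *Let $d\ge2$, and draw $n\ge2d+1$ inputs independently from any density on $\mathbb R^d$. There is $c>0$, depending only on the density, such that the following holds with probability at least $1-e^{-cn}$. For every $N\ge n$, the labels $Y$ that make $(X,Y)$ ambiguous contain a non-empty open set.*

Finally, we identify quantities that the data do determine.

**Theorem 4.** *Let $d,N\ge1$ and $n\ge d+1$. For almost every dataset, all optimal networks in (1) have the same $WW^\top$, the same $Wb$, and the same $VV^\top$.*

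After padding to a common width, two optimal networks therefore satisfy $W'=WR$ and $V'=VR'$ for orthogonal $R$ and $R'$.

**Remark 2.** Theorems 1–3 also hold at any fixed width of at least $n^2$ (Appendix B). The open sets of ambiguous data carry over to squared loss with sufficiently small weight decay. The minimizers of that objective are the minimum-norm interpolants of its fitted values, and those values tend to $Y$ as the penalty tends to zero.

### 4.3 Intuitions and Proof Sketch

By Lemma 2, it suffices to find a nested pair in an optimal network. An exact star supplies one, but stars form a null set. Passing to open sets raises three difficulties.

1. ***Neurons can change their signs.*** A perturbation could push a neuron across an input and destroy nesting. Under Assumption 1, a neuron near $\mathcal C$ with a wrong sign on the star can be moved to increase $\|F_\Lambda\|$ to first order. It is therefore inactive, also for nearby data.
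2. ***Further inputs separate the neurons.*** They cut an arc of active neurons into $e+1$ cells, and one neuron per cell would give no nested pair. We show that the labels force a tridiagonal moment matrix of rank $e+2$. Every cell then contains a neuron, and one more neuron is left over.
3. ***The certificate need not be unique.*** A large random sample contains an approximate star, but the other inputs leave many certificates. We use additional workers to extend the star's certificate to an extreme one, and then perturb the labels to select it.

## 5 A Five-Point Example

Take the four corners $(\pm\frac{\sqrt5}2,\pm\frac12)$ of a rectangle together with its center. This is a star with $G=\frac12I+J$. Suppose $YY^\top=NI$, which independent unit-variance labels approach as $N$ grows. Then $DD^\top=NG$ and $M=\sqrt N\,G$.

By Proposition 1, a measure on $\mathcal C$ is optimal exactly when $\int ww^\top d\mu=\sqrt N\,I$. Every orthonormal basis inside $\mathcal C$ thus gives a solution. For $1/\sqrt5\le\tan\vartheta\le\sqrt5$, put $w_1=(\cos\vartheta,\sin\vartheta)$ and $w_2=(\sin\vartheta,-\cos\vartheta)$. We obtain

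$$f_\vartheta(x)=\sqrt N\,\iota\big(w_1|w_1\cdot x|+w_2|w_2\cdot x|\big)+Ax+c,$$

where the isometry $\iota:\mathbb R^2\to\mathbb R^N$ and the affine term do not depend on $\vartheta$.

At the midpoint $(0,\frac12)$ of a long side, the vector in parentheses equals $\frac12(\sin2\vartheta,-\cos2\vartheta)$. The two extreme angles have equal $\sin2\vartheta$ and $\cos2\vartheta=\pm\frac23$. The corresponding solutions therefore differ there by a root mean square of $2/3$ per task, on labels of unit variance. The gap does not shrink with $N$.

## 6 Conclusions

Almost sure uniqueness of multi-task ReLU interpolation does not extend beyond one dimension, except on datasets with at most $d+2$ inputs. The obstruction is a rotation of the shared representation that the local heads absorb at no cost. This is consistent with the kernel description of Nakhleh et al. (2024), since each solution is a kernel interpolant for its own neurons. It shows that the data need not determine that kernel.

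The open set in Theorem 3 may have small probability. We have not determined how likely ambiguity is when inputs and labels are both random and $n\gg d$.

## A Related Work

**Single-Task Interpolation.** The function-space form of weight decay was developed by Savarese et al. (2019), Ongie et al. (2020), and Parhi and Nowak (2021). Boursier and Flammarion (2023) obtain univariate uniqueness by penalizing the biases. Mishkin and Pilanci (2023) and Kim, Mishkin, and Pilanci (2025) describe optimal sets through convex duality, and the latter construct scalar-output datasets with several minimum-norm interpolants. Individual examples cannot decide our question, because non-unique datasets exist even where almost sure uniqueness holds. Following a certificate under perturbation is a standard method in sparse recovery (Duval and Peyré 2015), where the active set is typically finite. Ours is a continuum.

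**Shared ReLU Representations.** Heiss, Teichmann, and Wutte (2022) and Shenouda et al. (2024) characterize how weight decay couples the outputs of a network. Sahiner et al. (2021) connect vector-output training to copositive programming, and Proposition 1(b) is an explicit instance of that connection. Zeno et al. (2023) solve vector-output denoising problems on special geometries. The closest work is Nakhleh et al. (2024), whose uniqueness theorem is the case $d=1$ of Theorem 1.

## B Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** If no two inputs lie strictly on opposite sides of a neuron, then $a(\omega)=0$. We may therefore restrict to a compact set of neurons, which can be kept fixed for all inputs near $X$. The vectors $a(\omega)$ span the range of $\pi$: choose $w$ on which the inputs have distinct projections, and interpolate along that line.

(a) The matrices $a(\omega)u^\top$ with $\|u\|=1$ form a compact symmetric set spanning $\pi\mathbb R^{n\times N}$. By Carathéodory's theorem, (2) is attained and equals the norm of $\pi Y$ whose unit ball is their convex hull. The feasible matrices form the dual unit ball.

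(b) Let $\mu$ and $\Lambda$ be as in (3). For every feasible $\Lambda'$,

$$\langle\Lambda',Y\rangle=\int\langle F_{\Lambda'},F_\Lambda\rangle\,d\mu\le\int d\mu=\langle\Lambda,Y\rangle,$$

with equality exactly when $F_{\Lambda'}=F_\Lambda$ on $\operatorname{supp}\mu$. Likewise, a certificate and an interpolating network satisfy $\langle\Lambda,Y\rangle=\sum_k\langle F_\Lambda(\omega_k),v_k\rangle\le\sum_k\|v_k\|$. Equality holds exactly when $F_\Lambda(\omega_k)=v_k/\|v_k\|$ for all $k$.

(c) Fix neurons whose vectors $a(\omega)$ form a basis of the range of $\pi$. They give uniformly well-conditioned bases for nearby inputs, so feasibility bounds $\Lambda^r$. The mass of $\mu^r$ equals $\langle\Lambda^r,Y^r\rangle$ and is bounded too. Along a subsequence on which both converge, the functions $a$ and $F_{\Lambda^r}$ converge uniformly. Feasibility, the support condition and (3) pass to the limit, and (b) applies. ∎

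**Proof of Lemma 2.** (a) Let $\tilde x_i=(x_i,1)$. The selected neurons contribute

$$\tau_iV_0U^\top\tilde x_i=\tau_i(V_0R)(UR)^\top\tilde x_i$$

to $f(x_i)$, both before and after the change. The Frobenius norms in (1) are preserved.

(b) Let $u,u'$ be the two columns, with sign vectors $s,s'$. Rotate them to

$$u\cos\vartheta-u'\sin\vartheta\qquad\text{and}\qquad u\sin\vartheta+u'\cos\vartheta.$$

For small $\vartheta>0$ both have sign vector $s$, so (a) gives a new optimal network. For small $\vartheta>0$, the second new neuron also has a non-zero outer weight and a hyperplane different from every other hyperplane of either network. The new function has a kink at generic points of that hyperplane, and the old one does not. The neuron is active, so its hyperplane strictly separates two inputs and meets the interior of their convex hull. ∎

**Bounded Width.** Fix a certificate and finitely many distinct active neurons. The optimal measures on them form a polytope, and distinct measures give functions that differ inside the convex hull. Equation (3) depends on $\mu$ only through $\int aa^\top d\mu$. It therefore imposes at most $q(q+1)/2$ independent equations, where $q=n-d-1$, and each vertex uses at most that many neurons. An ambiguous dataset gives such a polytope with two vertices. The segment between them uses at most $q(q+1)\le n^2$ neurons.

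## C Stars and the Proof of Proposition 1

Suppose the inputs include points indexed by $0,\pm1,\dots,\pm m$. A sign vector $s$ is *regular* if $s_0=0$ and $s_j\ge0\ge s_{-j}$ for $1\le j\le m$. It is *compatible* with $\omega$ if $s_i=\operatorname{sgn}z_i(\omega)$ whenever $z_i(\omega)\ne0$.

Put $\psi_{\pm1}(y)=\pm y$ and $\psi_0(y)=|y|$. We call $\Lambda$ *sharp* at an oriented active neuron $\omega=(w,b)$ if every compatible $s$ that is not regular admits a direction $\delta=(\delta_w,\delta_b)$ with

$$\Psi_s(\delta):=\sum_i\langle F_\Lambda(\omega),\lambda_i\rangle\,\psi_{s_i}(z_i(\delta))-w\cdot\delta_w>0. \tag{4}$$

**Lemma 3.** *Let $X^r\to X$ and $\Lambda^r\to\Lambda$. Suppose $\omega^r$ maximizes $\|F_{\Lambda^r}\|$ over neurons for the inputs $X^r$, and $\omega^r\to\omega$. If $\Lambda$ is sharp at $\omega$, then $\omega^r$ has a regular sign vector for all large $r$.*

*Proof.* Otherwise some irregular $s$ occurs along a subsequence, and it is compatible with $\omega$. Let $\rho^r=\|F_{\Lambda^r}(\omega^r)\|\to1$ and $u^r=F_{\Lambda^r}(\omega^r)/\rho^r$. By homogeneity, the function

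$$(w',b')\mapsto\langle u^r,F_{\Lambda^r}(w',b')\rangle-\rho^r\|w'\|$$

has a local maximum at $\omega^r$. Its one-sided derivative in any direction $\delta$ is non-positive and converges to $\Psi_s(\delta)$. This contradicts (4). ∎

For a star, let $\xi_1,\dots,\xi_m$ be the basis of $E$ dual to $x_1,\dots,x_m$. Its Gram matrix is $H$. Given a linear isometry $\iota:E\to\mathbb R^N$, define $\Lambda_0$ by

$$\lambda_{\pm j}=\tfrac12\iota\xi_j,\qquad\lambda_0=-\sum_j\iota\xi_j,\qquad\lambda_i=0\ \text{ for inputs outside the star}. \tag{5}$$

**Lemma 4.** *Under Assumption 1, $\Lambda_0$ is feasible and its active set is $\mathcal C$. On $\mathcal C$, we have $F_{\Lambda_0}=\iota w$ and $\Lambda_0$ is sharp.*

*Proof.* Clearly $\pi\Lambda_0=\Lambda_0$. Put

$$\alpha_j=\tfrac12\big(|b+z_j|+|b-z_j|\big)-|b|=\max(|z_j|-|b|,0),$$

where $z_j=w\cdot x_j$ in this proof. Then $F_{\Lambda_0}=\iota\sum_j\alpha_j\xi_j$. We use the contraction property of Laplacian forms (Beurling and Deny 1958). Every coefficient in

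$$z^\top Hz=\sum_{j<l}|H_{jl}|(z_j-z_l)^2+\sum_j(H\mathbf 1)_jz_j^2$$

is positive, and the map $z_j\mapsto\alpha_j$ is 1-Lipschitz and fixes zero. With $P_E$ the orthogonal projection onto $E$, this gives

$$\alpha^\top H\alpha\le z^\top Hz=\|P_Ew\|^2\le1. \tag{6}$$

Equality throughout holds exactly when $w\in E$, $b=0$, and no two entries of $z$ have opposite signs. Up to orientation this is $\mathcal C$, where $\sum_j\alpha_j\xi_j=w$.

For sharpness, fix $\omega\in\mathcal C$ and put $h=Hz$, so that $h_j=w\cdot\xi_j$. The inner products in (4) equal $h_j/2$ at $\pm j$ and $-\mathbf 1^\top h$ at $0$, and vanish elsewhere. Let $s$ be compatible and irregular.

- Suppose $s_j<0$ or $s_{-j}>0$ for some $j\ge1$. Then $z_j=0$, so $h_j=\sum_{l\ne j}H_{jl}z_l<0$. The direction $\delta=(\xi_j,0)$ gives $\Psi_s(\delta)=\frac{h_j}2\big(\psi_{s_j}(1)+\psi_{s_{-j}}(-1)\big)-h_j\ge-h_j>0$.
- Otherwise $s_0\ne0$. Take $\delta=(\sum_j\xi_j,-s_0)$. The pair $\pm j$ contributes $\frac{h_j}2\big((1-s_0)+(1+s_0)\big)=h_j$, and these terms cancel $w\cdot\delta_w$. The center contributes $\mathbf 1^\top h=(H\mathbf 1)^\top z>0$. ∎

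**Proof of Proposition 1.** The $m$ second differences form a basis of the affine dependencies of the completed star. Interpolation therefore amounts to $\sum_k\alpha(\omega_k)v_k^\top=D$.

(a) Write $\|\alpha\|_H^2=\alpha^\top H\alpha$. By (6), a neuron outside $\mathcal C$ can be deleted if $\alpha=0$. Otherwise it can be replaced, at lower cost, by the neuron in $\mathcal C$ with $z=\alpha/\|\alpha\|_H$. Merging two distinct neurons of $\mathcal C$ whose outer weights have the same sign also lowers the cost. Solutions thus correspond to minimizers of $\|p\|_H+\|q\|_H$ over $p,q\ge0$ with $p-q=D$.

Suppose $(p,q)\ne(p',q')$ are minimizers. Their average is one too, so $p,p'$ lie on a common ray and so do $q,q'$. Since $p-p'=q-q'\ne0$, all four lie on one ray. On a ray, minimality forces one member of each pair to vanish, and then $D$ determines the pair. This is a contradiction.

(b) The rows of $M^{-1}D$ have Gram matrix $H$. Sending $\xi_j$ to row $j$ therefore defines an isometry $\iota$, and $F_{\Lambda_0}=D^\top M^{-1}z$ on $\mathcal C$. For a measure on $\mathcal C$, equation (3) reads $(\int zz^\top d\mu)M^{-1}D=D$. As $D$ has rank $m$, this means $\int zz^\top d\mu=M$. The rescaled columns of $B$ give such a measure, so $\Lambda_0$ is a certificate. Lemma 1(b) completes the proof. ∎

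## D Proof of Theorem 4

Bounded width suffices in (2), so $\operatorname{val}$ is semialgebraic. Semialgebraic functions are differentiable outside a set of lower dimension (van den Dries 1998, Chapter 7). Fix a dataset at which $\operatorname{val}$ is differentiable. For $(L,B,p)$ near $(I_d,I_N,0)$, define

$$x_i'=\frac{Lx_i}{1+p\cdot x_i},\qquad y_i'=\frac{By_i}{1+p\cdot x_i}.$$

If $w'=L^{-\top}(w-bp)$, then $w'\cdot x_i'+b=(w\cdot x_i+b)/(1+p\cdot x_i)$. Take any optimal network, apply this substitution to its neurons and its affine term, and multiply its output by $B$. The result interpolates $(X',Y')$, so

$$\operatorname{val}(X',Y')\le\sum_k\|Bv_k\|\,\big\|L^{-\top}(w_k-b_kp)\big\|.$$

At $(I_d,I_N,0)$ the two sides are equal and differentiable, so their gradients agree. The gradients of the right side in $L$, $p$ and $B$ are

$$-\sum_k\mu_kw_kw_k^\top,\qquad-\sum_k\mu_kb_kw_k,\qquad\sum_kv_kv_k^\top/\mu_k.$$

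In the scaling of (1), these are $-WW^\top$, $-Wb$ and $VV^\top$. The left side does not depend on the chosen network. ∎

## E Proof of Theorem 1

We prove two lemmas in a setting that also covers Theorem 3. Assume the following.

- The inputs contain *frame points* $x_0=0,x_{\pm1},\dots,x_{\pm m}$, and both $(x_j)_{j\ge1}$ and $(x_{-j})_{j\ge1}$ are bases of a subspace $E$.
- Some feasible $\Lambda_0$ has active set $\mathcal C=\{(w,0):w\in E,\ \|w\|=1,\ w\cdot x_j\ge0\ge w\cdot x_{-j}\ \forall j\ge1\}$, and $F_{\Lambda_0}=\iota w$ on $\mathcal C$ for an isometry $\iota$.

Identify $(w,0)$ with $w$, and say that $x_i$ *vanishes* at $w$ if $w\cdot x_i=0$. Let $\Gamma$ be an arc obtained by intersecting $\mathcal C$ with a two-dimensional subspace $\Pi\subseteq E$. It is shorter than a half circle. Call $\Gamma$ *clean* if, apart from $x_0$:

1. only frame points vanish at its endpoints, and no frame point vanishes in its interior;
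2. at most one input vanishes at each interior point, and that input lies in $E$.

Let $u_0,\dots,u_{e+1}$ list, in order, the endpoints and the interior points where an input other than $x_0$ vanishes. They cut $\Gamma$ into $e+1$ open *cells*. With $\nu$ the arc length on $\Gamma$, define labels

$$y_i^\circ=\int_\Gamma\iota w\,|w\cdot x_i|\,d\nu(w). \tag{7}$$

By Lemma 1(b), $\nu$ is optimal for $Y^\circ$ and $\Lambda_0$ is a certificate.

**Lemma 5.** *If $\Gamma$ is clean, then $a(u_0),\dots,a(u_{e+1})$ are linearly independent. Every optimal measure for $Y^\circ$ is supported on $\Gamma$, gives positive mass to every cell, and has at least $e+2$ support points.*

*Proof.* Suppose $\sum_lc_la(u_l)=0$. Then $g(x)=\sum_lc_l|u_l\cdot x|$ agrees on the inputs with an affine function $\ell$, and $\ell(0)=0$. Put $p=\sum_lc_lu_l\in E$. We have $g(x_j)=p\cdot x_j$ and $g(x_{-j})=-p\cdot x_{-j}$ for $j\ge1$. Both families are bases of $E$, so $p=0$ and $\ell$ vanishes on $E$.

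The function $g$ depends only on the projection of $x$ to $\Pi$. There it is even, and linear between consecutive lines $u_l^\perp$. On $u_0^\perp$ and $u_{e+1}^\perp$ it equals $\pm p\cdot x=0$. Each remaining line contains the non-zero projection of an input in $E$, so $g$ vanishes on that line too. Hence $g\equiv0$, and all $c_l$ are zero.

Let $\mu$ be optimal. By Lemma 1(b), it is supported on $\mathcal C$ and satisfies (3) with $\Lambda_0$. Multiplying (3) by $\Lambda_0^\top$ gives $\int ww^\top d\mu=\int ww^\top d\nu$. Thus $\mu$ is supported in $\Pi$, and hence on $\Gamma$.

For $w$ between $u_l$ and $u_{l+1}$, write $w=\beta_l(w)u_l+\beta_{l+1}(w)u_{l+1}$, and set the other coordinates of $\beta(w)\in\mathbb R^{e+2}$ to zero. No input changes sign within a cell, so $a(w)=\sum_l\beta_l(w)a(u_l)$.

The matrix $T_\mu=\int\beta\beta^\top d\mu$ is symmetric and tridiagonal. By (3) and independence, $\Delta=T_\mu-T_\nu$ satisfies $\sum_{l'}\Delta_{ll'}u_{l'}=0$ for every $l$. Consecutive vectors $u_l$ are independent, so row $0$ of $\Delta$ vanishes. By symmetry and induction, every row vanishes.

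Hence $T_\mu=T_\nu$. This matrix is positive definite because $\nu$ has full support, so $\mu$ has at least $e+2$ support points. Its entries $(l,l+1)$ are positive, so $\mu$ gives mass to every cell. ∎

**Lemma 6.** *Let $\Gamma$ be clean and $(X^r,Y^r)\to(X,Y^\circ)$. Suppose these datasets have certificates $\Lambda^r\to\Lambda$, where $\Lambda$ is sharp at every point of $\Gamma$. Then $(X^r,Y^r)$ is ambiguous for all large $r$.*

*Proof.* Suppose not, and pass to a subsequence of datasets that are not ambiguous. Choose optimal networks for them. By Lemma 1(c), we may assume that their measures converge to an optimal measure $\mu$ for $Y^\circ$.

By Lemma 5, we can select one support point of $\mu$ in each cell and one further support point $w^*$. Each selected point is a limit of suitably oriented neurons of the chosen networks. For large $r$ these $e+2$ neurons are distinct, and Lemma 3 makes their sign vectors regular.

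The neuron selected for a cell has exactly that cell's sign vector, whose only zero is at $x_0$. Consider the neuron that converges to $w^*$.

- If $w^*$ lies in a cell, this neuron has the sign vector of that cell.
- If $w^*$ separates two cells, their sign vectors differ in exactly one coordinate, and the neuron agrees with both elsewhere. Whatever its sign in that coordinate, it is nested with one of the two selected neurons.
- If $w^*$ is an endpoint, the neuron agrees with the adjacent cell outside the frame. On the frame, regularity makes each sign either zero or that of the cell.

Each case gives a nested pair, and Lemma 2(b) yields a contradiction. ∎

**Proof of Theorem 1.** For $d=1$ we use the cited theorem of Nakhleh et al. (2024). For $n=d+1$, the only solution is the affine interpolant.

Let $n=d+2$. The range of $\pi$ is a line, and $\pi Y\neq0$ for almost every dataset. Optimal networks use only neurons that maximize $\|a(\omega)\|$, and each maximizer alone gives an optimal network. By Theorem 4, for almost every dataset all maximizers have the same $ww^\top$ and the same $bw$. They are therefore the same neuron, and the solution is unique.

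Now let $d\ge2$ and $n=d+3+e$ with $e\ge0$. Take a completed star with $m=2$ satisfying Assumption 1, and any isometry $\iota:E\to\mathbb R^N$. Here $\Gamma=\mathcal C$ is an arc. Choose $e$ distinct interior points of $\Gamma$, and for each add a non-zero input in $E$ orthogonal to it. Then $\Gamma$ is clean. Assign the labels (7).

The $e+2$ vectors $a(u_l)$ are independent, so they span the range of $\pi$. Each $u_l$ lies in $\operatorname{supp}\nu$, so Lemma 1(b) shows that $\Lambda_0$ is the only certificate. By Lemma 1(c), the certificates of any sequence of datasets tending to $(X,Y^\circ)$ converge to $\Lambda_0$. Lemmas 4 and 6 show that such a sequence is eventually ambiguous. Hence a neighborhood of $(X,Y^\circ)$ is ambiguous. ∎

## F Proof of Theorem 2

We first show that for $d+3\le n\le2d+1$, some dataset $(X,I_n)$ has an ambiguous neighborhood. Take the completed star with $m=n-d-1$ and $G=\frac12I+J$. The labels $I_n$ give $DD^\top=G$, so $M=G$.

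The matrix $G^{1/2}$ has positive entries, so Proposition 1(b) applies. With $\Xi=(\xi_1,\dots,\xi_m)$, every optimal measure satisfies

$$\int ww^\top d\mu=\Xi G\Xi^\top=P_E.$$

Since $M$ has rank $m$, the vectors $a(\omega)$ on the support span the range of $\pi$. Thus $\Lambda_0$ is the only certificate.

Let $(X^r,Y^r)\to(X,I_n)$, translated so that $x_0^r=0$, and choose optimal networks. Their neurons can accumulate only on $\mathcal C$. By Lemmas 3 and 4, for large $r$ all of them can be oriented to have regular sign vectors and to be positive on the auxiliary inputs. In particular, their biases vanish. Lemma 1(c) gives $S^r:=W^r(W^r)^\top\to P_E$.

The columns of $\Xi G^{1/2}$ form an orthonormal basis of $E$, and each has positive inner product with $x_1,\dots,x_m$. Replace the first column by $d-m+1$ copies of itself, each scaled by $(d-m+1)^{-1/2}$. The resulting $d\times d$ matrix $W^\circ$ satisfies $W^\circ(W^\circ)^\top=P_E$, so $W^\circ=P_EO$ for some orthogonal $O$.

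The matrices $(S^r)^{1/2}O$ converge to $W^\circ$. For large $r$, their columns are positive on $x_1^r,\dots,x_m^r$ and on the auxiliary inputs, and negative on $x_{-1}^r,\dots,x_{-m}^r$. The rows of $(S^r)^{1/2}O$ and of $W^r$ have the same Gram matrix. After padding with zero columns, the two matrices therefore differ by a right orthogonal factor.

By Lemma 2(a), $(S^r)^{1/2}O$ is the weight matrix of an optimal network. That network has two distinct neurons with the same sign vector, so Lemma 2(b) gives ambiguity. This proves the claim, and we set $\Sigma=I$.

For other $n$, apply Theorem 1 with $N=n$, choose an invertible $Y^*$ in the open set, and put $\Sigma=Y^*(Y^*)^\top$. Right multiplication of the labels by an orthogonal matrix preserves ambiguity. In both cases, then, there are an open set $\mathcal X$ and $\eta>0$ such that $(X,S^{1/2})$ is ambiguous whenever $X\in\mathcal X$ and $S$ is symmetric with $\|S-\Sigma\|_F<\eta$.

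Finally, let $N\ge n$ and $S=YY^\top/N$. Almost surely $Y=\sqrt N\,S^{1/2}O'$, where $O'$ has orthonormal rows. Right multiplication by $O'$ preserves the norms of outer weights, and right multiplication by $O'^\top$ cannot increase them. Distinct solutions for $S^{1/2}$ thus give distinct solutions for $Y$. Bernstein's inequality, applied to each entry of $S$, gives $\Pr[\|S-\Sigma\|_F\ge\eta]\le Ce^{-cN}$. Enlarging $C$ covers $N<n$. ∎

## G Proof of Theorem 3

Fix a star with $m=d$ satisfying Assumption 1. Let $\iota$ embed $\mathbb R^d$ as the first $d$ coordinates of $\mathbb R^N$.

**Lemma 7.** *Every configuration $(x_0,x_{\pm1},\dots,x_{\pm d})$ sufficiently close to this star, translated so that $x_0=0$, satisfies the two assumptions of Appendix E with $E=\mathbb R^d$. Its matrix $\Lambda_0$ is sharp on $\mathcal C$.*

*Proof.* Define $\Lambda_0$ by

$$\sum_{j\ge1}\lambda_jx_j^\top=\tfrac12\iota,\qquad\sum_{j\ge1}\lambda_{-j}x_{-j}^\top=-\tfrac12\iota,\qquad\lambda_0=-\sum_{i\ne0}\lambda_i.$$

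It depends continuously on the configuration and equals (5) at the star. It satisfies $\pi\Lambda_0=\Lambda_0$, and $F_{\Lambda_0}=\iota w$ on the non-empty set $\mathcal C$.

Along any sequence of configurations tending to the star, maximizers of $\|F_{\Lambda_0}\|$ accumulate on the star's active set. By Lemmas 3 and 4, they eventually have regular sign vectors in some orientation, and so lie in their own set $\mathcal C$. Near the star, $\Lambda_0$ is therefore feasible with active set $\mathcal C$.

If sharpness failed along such a sequence, a subsequence would fail for one fixed $s$, at neurons converging to some $\omega$ in the star's set $\mathcal C$. This $s$ is compatible with $\omega$, so some $\delta$ satisfies (4) in the limit. The strict inequality then holds along the subsequence for large indices, a contradiction. ∎

**Proof of Theorem 3.** Translating and dilating the inputs preserves ambiguity. Take a Lebesgue density point of the set where the input density is positive, and place a small dilate of the star there. The correspondingly dilated neighborhoods of its points all have positive probability. Hence $2d+1$ independent inputs form, up to translation and dilation, a configuration from Lemma 7 with some probability $p_0>0$.

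Among $\lfloor n/(2d+1)\rfloor$ disjoint groups of inputs, at least one does so with probability at least $1-e^{-cn}$. Use that group as the frame, and extend $\Lambda_0$ by zero rows.

Almost surely, no three inputs are collinear. We can therefore choose a plane $\Pi$ meeting the interior of the cone over $\mathcal C$, on which the inputs other than $x_0$ have non-zero and pairwise non-parallel projections. The arc $\Gamma=\mathcal C\cap\Pi$ is clean. Let $Y^\circ$ be given by (7), and let $\mathcal D$ be its compact convex set of certificates.

We next construct a sharp extreme point of $\mathcal D$. Let $Q_0=\Lambda_0\Lambda_0^\top$. Choose $Q$ of largest trace in the compact set

$$\{Q\succeq Q_0:\ \pi Q=Q,\ \ a(\omega)^\top Q\,a(\omega)\le1\text{ for every neuron }\omega\}.$$

Write $Q-Q_0=\Lambda'\Lambda'^\top$, where $\Lambda'$ has at most $n-d-1$ columns. Only the first $d$ columns of $\Lambda_0$ are non-zero. Since $N\ge n$, we can put $\Lambda'$ into its unused columns and obtain a feasible $\Lambda$ with $\Lambda\Lambda^\top=Q$.

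On $\mathcal C$, the first $d$ coordinates of $F_\Lambda$ already have norm one, so the others vanish. Thus $\Lambda\in\mathcal D$, and the inner products in (4) are the same as for $\Lambda_0$. In particular, $\Lambda$ is sharp on $\Gamma$.

If $\Lambda\pm\Delta$ are both feasible, the parallelogram law puts $Q+\Delta\Delta^\top$ in the displayed set. Maximality of the trace forces $\Delta=0$. So $\Lambda$ is an extreme point of $\mathcal D$.

Straszewicz's theorem states that every extreme point of a compact convex set in Euclidean space is a limit of exposed points (Rockafellar 1970, Theorem 18.6). Choose $\bar\Lambda^r\to\Lambda$ such that $\bar\Lambda^r$ is the unique maximizer of some functional $\langle\cdot,Z^r\rangle$ on $\mathcal D$.

For $\varepsilon>0$, every certificate $\tilde\Lambda$ for $Y^\circ+\varepsilon Z^r$ satisfies $\langle\tilde\Lambda,Z^r\rangle\ge\langle\bar\Lambda^r,Z^r\rangle$. By Lemma 1(c), these certificates converge to $\bar\Lambda^r$ as $\varepsilon\to0$. Applying Lemma 1(c) once more gives a non-empty open set $\mathcal Y_r$ of labels within $1/r$ of $Y^\circ$, all of whose certificates are within $1/r$ of $\bar\Lambda^r$.

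If every $\mathcal Y_r$ contained labels that are not ambiguous, those labels would contradict Lemma 6. Hence some $\mathcal Y_r$ consists entirely of ambiguous labels. ∎
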